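\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
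\newcommand{\bth}{\bm{\theta}}

\title{Uniform Integrability of the OLS Estimators in Stationary Autoregression, and the Critical Order of their Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formulas for the prediction error of a fitted autoregression rest on the convergence of the moments of the ordinary least squares estimator. We determine when this convergence holds in the zero-mean stationary autoregression with iid errors of finite variance. For order $p\ge2$, the $r$th moment converges for every stable coefficient vector if and only if the errors have a finite $r$th moment and a H\"older continuous distribution function. For a given model of exact order $p$, with an arbitrary error distribution, there is a critical exponent $r^*\in(0,\infty]$. Below it, the $r$th moment converges as soon as the errors have an $r$th moment. Above it, the $r$th moment is infinite for infinitely many sample sizes. For errors with finite support we give an exact criterion, valid also at $r^*$, in terms of the stationary law and finitely many periodic solutions. For instance, if an autoregression of order two is fitted to $Y_t=\beta Y_{t-2}+\eps_t$, with $0<\beta<1$ and random signs as errors, the normalized mean squared error converges to its asymptotic value exactly when $\beta>1/2$. For H\"older continuous error distributions we also find the exact moment conditions for Akaike's final prediction error formula.
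\end{abstract}

\section{Introduction}\label{sec:intro}

The basic model of time series forecasting is a linear regression whose design is built from the responses themselves,
\begin{equation}\label{eq.model}
Y_t=\beta_1Y_{t-1}+\cdots+\beta_pY_{t-p}+\eps_t,\qquad t\in\mathbb Z .
\end{equation}
Throughout, the errors $\eps_t$ are independent and identically distributed (iid) with distribution function $F$, mean $0$ and variance $0<\sigma^2<\infty$. Put $\bbeta=(\beta_1,\ldots,\beta_p)^T$, $\bx_t=(Y_{t-1},\ldots,Y_{t-p})^T$ and $\bu=(1,0,\ldots,0)^T$. Let $\bA$ be the companion matrix of $\bbeta$, which has first row $\bbeta^T$, ones on the subdiagonal and zeros elsewhere. We assume that $\bbeta$ is \emph{stable}, that is, the spectral radius $\rho$ of $\bA$ is less than $1$, and that $\{Y_t\}$ is the stationary solution. Then
\begin{equation}\label{eq.state}
\bx_{t+1}=\bA\bx_t+\eps_t\bu,\qquad \bx_1=\sum_{k\ge0}\bA^k\bu\,\eps_{-k}.
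\end{equation}
The model has \emph{exact order} $p$ if $\beta_p\ne0$, or equivalently if $\bA$ is invertible.

With $\bX=(\bx_1,\ldots,\bx_n)^T$ and $\bM_n=\bX^T\bX$, the ordinary least squares (OLS) estimator is $\bb_n=\bM_n^{-1}\sum_{t=1}^n\bx_tY_t$. It may be defined arbitrarily where $\bM_n$ is singular; no result below depends on the choice. Let $\bG=\E(\bx_1\bx_1^T)$. It is classical (Anderson, 1971, Ch.~5) that
\begin{equation}\label{eq.CLT}
\bxi_n\doteq\sqrt n(\bb_n-\bbeta)\xrightarrow{\ \rm d\ }\bxi\sim N_p(\bm0,\sigma^2\bG^{-1}).
\end{equation}
We ask when $\E|\bxi_n|^r\to\E|\bxi|^r$, where $|\cdot|$ is the Euclidean norm.

For fixed designs that satisfy the usual conditions for asymptotic normality, Afendras and Markatou (2016) proved convergence of the moments of order $r$ when the errors have bounded moments of some order $R>r$, $R\ge2$. No smoothness of the error distribution is involved. They needed the result to study the generalization error in cross validation. The same need arises in \eqref{eq.model}, since Akaike's (1970) final prediction error and the order selection rules derived from it are statements about expectations. Here, however, $\bM_n$ is random and can be almost singular.

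Fuller and Hasza (1981) dealt with this difficulty for normal errors. Bhansali and Papangelou (1991) proved moment convergence under regularity conditions on the distribution of the process. Findley and Wei (2002) bounded the moments of $n\bM_n^{-1}$ under a H\"older condition on the error distribution, and conditions of that type are used in the subsequent theory (Ing and Wei, 2003; Ing, 2003; Chan and Ing, 2011). These works also require error moments of order higher than $r$. For independent rows, Mourtada (2022) showed that some anti-concentration of the design is necessary for a finite minimax risk. We know of no necessary conditions for autoregression, and of no moment convergence theorem for it that covers discrete errors.

We show that the surplus moments can be removed and that the smoothness cannot. For $p\ge2$, the $r$th moment converges for every stable $\bbeta$ (with $\beta_p=0$ allowed) if and only if $\E|\eps_1|^r<\infty$ and $F$ is H\"older continuous. When $F$ is not smooth, the answer depends on $\bbeta$. A model of exact order $p$ has a positive critical exponent that separates convergent moments from moments that are infinite for infinitely many $n$. For $p\ge2$, a single atom of $F$ makes this exponent finite, even if the errors are bounded.

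Section \ref{sec:UI} proves uniform integrability under the minimal moment assumption. Section \ref{sec:crit} establishes the critical exponent, characterizes it for errors with finite support, and derives the necessity of smoothness and the consequences for prediction. Section \ref{sec:disc} summarizes the results and lists what remains open.

\section{Uniform integrability of the OLS estimators}\label{sec:UI}

Let $s_n$ be the square root of the least eigenvalue of $\bM_n$. It is nondecreasing in $n$, and it is measurable with respect to $\mathcal F_{n-1}$, where $\mathcal F_t=\sigma(\eps_k:k\le t)$. The letters $c,C$ denote positive nonrandom constants that may change from line to line, and $U\asymp V$ means $cV\le U\le CV$.

Put $\be_t=(\eps_{t-1},\ldots,\eps_{t-p})^T$ and $C_\beta=1+\sum_j|\beta_j|$. Applying \eqref{eq.model} to each coordinate gives
\begin{equation}\label{eq.vec}
\bx_t=\beta_1\bx_{t-1}+\cdots+\beta_p\bx_{t-p}+\be_t .
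\end{equation}
Part (a) of the next lemma is a standard filtering argument (cf.\ Lai and Wei, 1983). Part (b) adapts the classical proof that the Yule--Walker estimator is stable. It bounds the OLS estimator using only $s_n$ and the last $p$ errors, and this is why no surplus moments are needed.

\begin{lemma}\label{lem.det}
Let $n\ge p$.
\begin{enumerate}
\item[\rm(a)] $\sum_{t=p+1}^n\be_t\be_t^T\preceq C_\beta^2\,\bM_n$.
\item[\rm(b)] If $s_n>0$, then $|\bb_n|\le2^p\,(C_\beta+|\be_{n+1}|/s_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply \eqref{eq.vec} by $\bth^T$, $\bth\in\RR^p$, and apply Minkowski's inequality to the sums of squares over $p<t\le n$.

For (b), let $\hat\bA=(\sum_{t=1}^n\bx_{t+1}\bx_t^T)\bM_n^{-1}$. Its first row is $\bb_n^T$. The last $p-1$ coordinates of $\bx_{t+1}$ are the first $p-1$ coordinates of $\bx_t$, so $\hat\bA$ is the companion matrix of $\bb_n$. An orthogonal projection does not increase sums of squares, whence
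\[
\hat\bA\bM_n\hat\bA^T\preceq\sum_{t=1}^n\bx_{t+1}\bx_{t+1}^T\preceq\bM_n+\bx_{n+1}\bx_{n+1}^T .
\]
Thus $\mathbf K=\bM_n^{-1/2}\hat\bA\bM_n^{1/2}$ satisfies $\mathbf K\mathbf K^T\preceq\bI+\bm g\bm g^T$, where $\bm g=\bM_n^{-1/2}\bx_{n+1}$. The largest singular value of $\mathbf K$ is therefore at most $1+|\bm g|$, and the others are at most $1$.

The characteristic polynomial of $\mathbf K$ is $z^p-\sum_jb_{n,j}z^{p-j}$. So $|b_{n,j}|$ is the modulus of the trace of the $j$th exterior power of $\mathbf K$, and $|b_{n,j}|\le\binom pj(1+|\bm g|)$. Finally, $|\bM_n^{-1/2}\bx_t|\le1$ for $1\le t\le n$, and \eqref{eq.vec} gives $1+|\bm g|\le C_\beta+|\be_{n+1}|/s_n$.
\end{proof}

\begin{theorem}\label{theo.UI}
Let $r>0$. Suppose that $\E|\eps_1|^r<\infty$, and that $\E(s_m^{-r})<\infty$ for some $m$. Then $\{|\bxi_n|^r:n\ge m+p\}$ is uniformly integrable. Consequently, $\E f(\bxi_n)\to\E f(\bxi)$ for every continuous $f$ with $|f(\bx)|\le C(1+|\bx|^r)$.
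\end{theorem}

\begin{proof}
For $n\ge m+p$, the vector $\be_{n+1}$ is independent of $s_m$. Since $s_n\ge s_m$, Lemma \ref{lem.det}(b) shows that $\E|\bxi_n|^r<\infty$. It is therefore enough to consider large $n$.

Let $J=\lfloor(n-m)/p\rfloor-1$. The vectors $\be_{m+jp}$, $1\le j\le J$, are iid with covariance $\sigma^2\bI$. Let $D_n$ be the event that the least eigenvalue of $\sum_{j=1}^J\be_{m+jp}\be_{m+jp}^T$ is less than $\sigma^2J/4$. Choose $L$ with $\E(\be_1\be_1^T;|\be_1|\le L)\succeq\sigma^2\bI/2$. Hoeffding's inequality, applied to each entry of the truncated sum, gives $\Prb(D_n)\le Ce^{-cn}$.

Outside $D_n$ we have $s_n^2\ge cn$, by Lemma \ref{lem.det}(a). Write $\bm T_n=\sum_{t=1}^n\bx_t\eps_t$, so that $\bxi_n=\sqrt n\,\bM_n^{-1}\bm T_n$. Using Lemma \ref{lem.det}(b) on $D_n$, we obtain
\begin{equation}\label{eq.split}
|\bxi_n|^r\le C|n^{-1/2}\bm T_n|^r+Cn^{r/2}\big(1+|\be_{n+1}|^rs_m^{-r}\big)\mathbf 1_{D_n}.
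\end{equation}
Now $s_m$, $D_n$ and $\be_{n+1}$ depend on disjoint sets of errors. Hence the last term has expectation $O(n^{r/2}e^{-cn})$.

For the first term, put $R=\max\{r,2\}$. The vectors $\bx_t\eps_t$ are stationary martingale differences, and they belong to $L^R$ because $\bx_t$ and $\eps_t$ are independent. Write $\bx_t\eps_t=\bm d_t+\bm d_t'$, where
\[
\bm d_t=\bx_t\mathbf 1_{\{|\bx_t|\le L\}}\big(\eps_t\mathbf 1_{\{|\eps_t|\le L\}}-\E(\eps_t;|\eps_t|\le L)\big).
\]
Both parts are stationary martingale differences, $\bm d_t$ is bounded, and $\|\bm d_1'\|_R\to0$ as $L\to\infty$. The inequalities of Burkholder (1973) and Minkowski give
\[
\Big\|n^{-1/2}\sum_{t=1}^n\bm d_t\Big\|_{2R}\le C\|\bm d_1\|_{2R},\qquad
\Big\|n^{-1/2}\sum_{t=1}^n\bm d_t'\Big\|_{R}\le C\|\bm d_1'\|_{R},
\]
with $C$ independent of $n$ and $L$. So $|n^{-1/2}\bm T_n|^R$ is uniformly integrable, and by \eqref{eq.split} so is $|\bxi_n|^r$. The last assertion follows from \eqref{eq.CLT}.
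\end{proof}

\section{On the critical exponent}\label{sec:crit}

Theorem \ref{theo.UI} involves the design at a single sample size only. This suggests the following definition.

\begin{definition}
The \emph{critical exponent} of the model is
\[
r^*=\sup\{r>0:\E(s_m^{-r})<\infty\text{ for some }m\},
\]
with $r^*=0$ if there is no such $r$.
\end{definition}

\subsection{General errors}

We first show that in a model of exact order $p$ the infinite past always provides some smoothing. The proof uses decoupling by the Cauchy--Schwarz inequality, as in Costello, Tao and Vu (2006).

\begin{proposition}\label{prop.pos}
If $\beta_p\ne0$, then $\E(s_p^{-r})<\infty$ for some $r>0$. In particular $r^*>0$, and $\bM_n$ is almost surely nonsingular for $n\ge p$.
\end{proposition}

\begin{proof}
The matrix $(\bu,\bA\bu,\ldots,\bA^{p-1}\bu)$ is triangular with unit diagonal. Split the indices $k\ge0$ into consecutive blocks of length $p$, and deal the blocks cyclically into $p$ classes. By \eqref{eq.state}, $\bx_1=\bm Z_1+\cdots+\bm Z_p$, where $\bm Z_i$ collects the terms of class $i$. Let $\bm Z_i'$ be independent copies. Then $\bh_i=\bm Z_i-\bm Z_i'$ is the sum of $\bA^k\bu\,\eta_k$ over class $i$, with iid, symmetric, nondegenerate $\eta_k$. We claim that, for some $\alpha>0$,
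\begin{equation}\label{eq.lin}
\E|\bl^T\bh_i|^{-\alpha}\le C|\bl|^{-\alpha}\qquad\text{for all }\bl\ne\bm0 .
\end{equation}

Let $|\bl|=1$, and let $a_j$ be the maximum of $|\bl^T\bA^k\bu|$ over the $j$th block of class $i$, $j\ge0$. If this block starts at $k'$, then $a_j\asymp|\bl^T\bA^{k'}|$. As $\bA$ is invertible and stable, we have $a_0\ge c$, $a_{j+1}\ge ca_j$ and $a_j\to0$, with $c$ independent of $\bl$. Choose $L\ge1$ with $q_0=\Prb(1/L\le|\eta_1|\le L)>0$, and let $\Lambda=\max\{1/c,3L^2\}$. For every $\nu\ge1$ there is then an index $k_\nu$ of class $i$ with
\[
\Lambda^{-2\nu-1}<|\bl^T\bA^{k_\nu}\bu|\le\Lambda^{-2\nu}.
\]
Fix $J$, and condition on everything except the signs of those $\eta_{k_\nu}$, $\nu\le J$, whose modulus lies in $[1/L,L]$. The corresponding terms of $\bl^T\bh_i$ decrease in modulus by factors of at least $3$. Distinct choices of signs therefore give values at least $\Lambda^{-2J-1}/L$ apart. The number of these signs is binomial with parameters $J$ and $q_0$, so
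\[
\Prb\big(|\bl^T\bh_i|\le\Lambda^{-2J-1}/(3L)\big)\le(1-q_0/2)^J .
\]
This proves \eqref{eq.lin}.

Given $\eps_1,\ldots,\eps_{p-1}$, the determinant $\Delta=\det(\bx_1,\ldots,\bx_p)$ is a polynomial of degree $p$ in $\bx_1$. Its leading homogeneous part is $\det(\bx_1,\bA\bx_1,\ldots,\bA^{p-1}\bx_1)$. Evaluate this polynomial at the $2^p$ points obtained by choosing $\bm Z_i$ or $\bm Z_i'$ for each $i$. The alternating sum of the values is $\Phi(\bh_1,\ldots,\bh_p)$, where $\Phi$ is a fixed multilinear form with $\Phi(\bu,\ldots,\bu)=p!$. Applying \eqref{eq.lin} to one argument at a time, and bounding the norm of each linear form below by its modulus at $\bu$, we get $\E|\Phi(\bh_1,\ldots,\bh_p)|^{-\alpha}<\infty$. Then $p$ applications of the Cauchy--Schwarz inequality give
\[
\Prb(|\Delta|\le\tau\mid\eps_1,\ldots,\eps_{p-1})^{2^p}\le\Prb\big(|\Phi(\bh_1,\ldots,\bh_p)|\le2^p\tau\big)\le C\tau^\alpha .
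\]
So $\Delta$ has a finite negative moment. Since $s_p^{-1}\le|\Delta|^{-1}(\tr\bM_p)^{(p-1)/2}$ and $\E\tr\bM_p<\infty$, H\"older's inequality completes the proof.
\end{proof}

A small value of $s_n$ does not by itself make $\bb_n$ large. What matters is the influence of the last response, $\bv_n=\bM_n^{-1}\bx_n$. The next lemma relates the two.

\begin{lemma}\label{lem.v}
\begin{enumerate}
\item[\rm(a)] If $\bM_n$ is almost surely nonsingular and $\E|\bb_n|^r<\infty$, then $\E|\bv_n|^r<\infty$ and $\E|\eps_1|^r<\infty$.
\item[\rm(b)] Let $k<l$. If $0<s_k\le\tau$ and $\bM_l-\bM_k\succeq\gamma^2\bI$, then
\[
\sum_{n=k+1}^l|\bv_n|^2\ge\frac{\det\bM_k}{\det\bM_l}\cdot\frac{\gamma^2}{\tau^2(\tau^2+\gamma^2)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\bb_n=\bm U+\bv_n\eps_n$, where $\bm U$ and $\bv_n$ are $\mathcal F_{n-1}$-measurable. Replace $\eps_n$ by an independent copy $\eps'$ and subtract. This gives $\E|\bv_n|^r\,\E|\eps_n-\eps'|^r<\infty$, and both factors are positive.

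(b) By the Sherman--Morrison formula, $\bM_{n-1}^{-1}-\bM_n^{-1}=(\det\bM_n/\det\bM_{n-1})\,\bv_n\bv_n^T$. Take traces and sum over $n$, to obtain
\[
\frac{\det\bM_l}{\det\bM_k}\sum_{n=k+1}^l|\bv_n|^2\ge\tr\bM_k^{-1}-\tr(\bM_k+\gamma^2\bI)^{-1}\ge\frac{\gamma^2}{s_k^2(s_k^2+\gamma^2)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{theo.crit}
Suppose that $\beta_p\ne0$ or, more generally, that $r^*>0$. Let $r>0$.
\begin{enumerate}
\item[\rm(a)] If $r<r^*$ and $\E|\eps_1|^r<\infty$, then $\E|\bxi_n|^r\to\E|\bxi|^r$.
\item[\rm(b)] If $r>r^*$ or $\E|\eps_1|^r=\infty$, then $\E|\bb_n|^r=\infty$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{theo.UI}, and the case $\E|\eps_1|^r=\infty$ from Lemma \ref{lem.v}(a). Let $r>r^*>0$. Choose $\delta>0$ with $r(1-2\delta)>r^*$, and then $r_1,r_2$ with
\[
0<r_1<r^*<r_2<\min\{r(1-2\delta),\,(1+\delta)r_1\}.
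\]
Let $m$ be any integer with $\E(s_m^{-r_1})<\infty$; all large integers qualify. Take an integer $K\ge p(r_2+1+\delta)/\delta$, and put $N=(K+1)m$.

Since $r_2>r^*$, there are arbitrarily small $\tau$ with $\Prb(s_N\le\tau)\ge\tau^{r_2}$. Put $\bM_0=\mathbf 0$. By stationarity and Markov's inequality, the bounds
\begin{equation}\label{eq.blocks}
\bM_{(j+1)m}-\bM_{jm}\succeq\tau^{2+2\delta}\bI\quad(0\le j\le K),\qquad\tr\bM_N\le\tau^{-2r_2}
\end{equation}
fail with probability $O(\tau^{(1+\delta)r_1}+\tau^{2r_2})=o(\tau^{r_2})$. So, for arbitrarily small $\tau$, the event on which $s_N\le\tau$ and \eqref{eq.blocks} holds has probability at least $\tau^{r_2}/2$.

On this event, $\det\bM_N/\det\bM_m\le\tau^{-2p(r_2+1+\delta)}\le\tau^{-2K\delta}$. Hence some $j\in\{1,\ldots,K\}$ satisfies $\det\bM_{(j+1)m}/\det\bM_{jm}\le\tau^{-2\delta}$. Lemma \ref{lem.v}(b), applied to this block with $\gamma=\tau^{1+\delta}$, gives $\sum_{m<n\le N}|\bv_n|^2\ge\tau^{-2+4\delta}/2$. Therefore
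\[
\E\Big(\sum_{m<n\le N}|\bv_n|^2\Big)^{r/2}\ge c\,\tau^{r_2-r(1-2\delta)} .
\]
The exponent on the right is negative, so the left side is infinite. By Lemma \ref{lem.v}(a), $\E|\bb_n|^r=\infty$ for some $n\in(m,N]$, and $m$ can be arbitrarily large.
\end{proof}

\subsection{Errors with atoms}

When $F$ has atoms, the errors follow a periodic pattern over the whole sample with positive probability. If the pattern is simple enough, only the transient from the initial state keeps the design nonsingular. Let $B$ be the backshift operator, $(Bw)_t=w_{t-1}$.

\begin{definition}
A periodic sequence $w=(w_t)_{t\in\mathbb Z}$ of atoms of $F$ is \emph{resonant} if $\theta(B)w=0$ for some nonzero polynomial $\theta$ of degree at most $p-1$. Let $d(w)$ be the least such degree, and let $\bx^w=\sum_{k\ge0}\bA^k\bu\,w_{-k}$. We denote by $\kappa_w$ the least singular value of the $p\times(p-d(w))$ matrix
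\[
(\by,\bA\by,\ldots,\bA^{p-1-d(w)}\by),\qquad\text{where }\by=\bx_1-\bx^w .
\]
\end{definition}

The zero sequence is resonant, with $d=0$, if $0$ is an atom. For $p\ge2$, every constant sequence of atoms is resonant. If $F$ has finite support there are finitely many resonant sequences, because each is determined by its recurrence and has period at most the number of blocks of $p-1$ atoms.

\begin{theorem}\label{theo.atoms}
Let $\beta_p\ne0$ and $r>0$.
\begin{enumerate}
\item[\rm(a)] Suppose that $\E(\kappa_w^{-r})=\infty$ for some resonant $w$. Then $r^*\le r$, and any $2p-1$ consecutive sample sizes $n\ge2p$ include one with $\E|\bb_n|^r=\infty$.
\item[\rm(b)] If $F$ has finite support, then $\E|\bxi_n|^r\to\E|\bxi|^r$ if and only if $\E(\kappa_w^{-r})<\infty$ for every resonant $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a resonant $w$ with period $P$, and put $d=d(w)$. The polynomials that annihilate $w$ are the multiples of one polynomial $\mu$ of degree $d$. It divides $z^P-1$, so its zeros lie on the unit circle. The zeros of $\varphi(z)=1-\sum_j\beta_jz^j$ lie outside that circle. Hence $\varphi(B)Y^w=w$ has a unique solution of period $P$. It is annihilated by the same polynomials as $w$, and $(Y^w_0,\ldots,Y^w_{1-p})^T=\bx^w$.

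Let $\mathcal H$ be the $p$-dimensional space of two-sided solutions of $\varphi(B)h=0$, with any fixed norm. Let $h\in\mathcal H$ be the solution with $(h_0,\ldots,h_{1-p})^T=\by$. Identify $\bth\in\RR^p$ with the polynomial $\theta(z)=\theta_1+\theta_2z+\cdots+\theta_pz^{p-1}$. On $\mathcal H$, the operator $\mu(B)$ is invertible, and $B$ acts on initial vectors as $\bA^{-1}$. It follows that
\begin{equation}\label{eq.kappa}
\kappa_w\asymp\min\{\|\theta(B)h\|:\ |\bth|=1,\ \mu\text{ divides }\theta\}.
\end{equation}
The event $\Omega_{w,N}=\{\eps_t=w_t\text{ for }1\le t\le N\}$ has positive probability and is independent of $\kappa_w$. On it,
\begin{equation}\label{eq.dec}
\bth^T\bx_t=(\theta(B)Y^w)_{t-1}+(\theta(B)h)_{t-1},\qquad1\le t\le N .
\end{equation}

(a) Taking the minimizer of \eqref{eq.kappa} in \eqref{eq.dec}, we see that $s_N\le C\kappa_w$ on $\Omega_{w,N}$, where $C$ depends on $N$. So $\E(s_N^{-r})=\infty$ for every $N$, and $r^*\le r$.

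Now let $k\ge2p-1$ and $N=k+2p-1$. On $\Omega_{w,N}$, the vectors $\bx_1,\ldots,\bx_N$ obey the recurrence $\mu(B)\varphi(B)\bx_t=\bm0$. Its order is $p+d\le2p-1$, and its first and last coefficients are nonzero. Thus each of these vectors is a nonrandom linear combination of any $2p-1$ consecutive ones. In particular, $\bM_N\preceq C\bM_k$ and $\bM_N\preceq C(\bM_N-\bM_k)$. Lemma \ref{lem.v}(b), with $\tau=s_k$ and $\gamma^2=s_k^2/C$, gives
\[
\sum_{k<n\le N}|\bv_n|^2\ge c\,s_k^{-2}\ge c\,\kappa_w^{-2}\qquad\text{on }\Omega_{w,N}.
\]
The assertion follows from independence and Lemma \ref{lem.v}(a).

(b) Necessity follows from (a). For sufficiency, note that $h$ and $\kappa_w$ are now bounded. We first show that
\begin{equation}\label{eq.lower}
s_{2p}\ge c\,\kappa_w\qquad\text{on }\Omega_{w,2p}.
\end{equation}
Choose a unit vector $\bth$ with $\bth^T\bM_{2p}\bth=s_{2p}^2$. The solution space of the recurrence $\mu(B)\varphi(B)$ is the direct sum of the kernel of $\mu(B)$ and $\mathcal H$. The Euclidean norm of $2p$ consecutive values is a norm on this space. So both components in \eqref{eq.dec} have norm at most $Cs_{2p}$.

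The kernel of the linear map $\bth\mapsto\theta(B)Y^w$ consists of the multiples of $\mu$. Hence $|\bth-\bth^0|\le Cs_{2p}$ for some such multiple $\bth^0\in\RR^p$. As $h$ is bounded, $\|\theta^0(B)h\|\le Cs_{2p}$. If $s_{2p}$ is smaller than a suitable constant, then $|\bth^0|\ge1/2$, and \eqref{eq.kappa} gives \eqref{eq.lower}. Otherwise \eqref{eq.lower} holds because $\kappa_w$ is bounded.

Let $N$ be large and fixed. The word $(\eps_1,\ldots,\eps_{N-1})$ takes finitely many values. If $\be_{p+1},\ldots,\be_N$ span $\RR^p$, then $s_N\ge c$ by Lemma \ref{lem.det}(a). If they do not, then $(\theta(B)\eps)_t=0$ for $p\le t\le N-1$, for some $\theta\ne0$ of degree at most $p-1$. Dividing $\theta$ by a power of $z$, we may assume that $\theta(0)\ne0$ and that the relation holds for $p\le t\le N-p$.

Let $w$ be the two-sided solution of this recurrence that agrees with the errors on that range. Since $N$ is large, some block of $p$ consecutive values occurs twice in the range. The recurrence can be solved in both directions, so $w$ is periodic and all its values are atoms. Thus $w$ is resonant.

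We bound $s_N$ below by the least singular value of the rows $\bx_p,\ldots,\bx_{3p-1}$. Shifts of resonant sequences are resonant, so stationarity and \eqref{eq.lower} give
\[
\E(s_N^{-r})\le C+\sum_w\E(s_{2p}^{-r};\Omega_{w,2p})\le C+C\sum_w\E(\kappa_w^{-r})<\infty .
\]
Now Theorem \ref{theo.UI} applies.
\end{proof}

\begin{remark}
Let $p=2$, and let $F$ have finite support not containing $0$. The resonant sequences are the constant ones and, when both $a$ and $-a$ are atoms, the alternating ones. For all of them $\kappa_w=|\bx_1-\bx^w|$. So $r^*$ is the smallest lower local dimension of the self-affine law of $\bx_1$ at the finitely many points $\bx^w$.

Next let $p=1$ and $\beta_1\ne0$, and let $F$ be any distribution with an atom at $0$. Then $s_1=\kappa_0=|Y_0|$. The $r$th moment converges if $\E|\eps_1|^r$ and $\E|Y_0|^{-r}$ are both finite, and otherwise it is infinite for every $n\ge2$.
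\end{remark}

Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\bA$, ordered so that $|\lambda_1|\le\cdots\le|\lambda_p|=\rho$. For resonant $w$, let $q(w)$ be the geometric mean of the masses $\Prb(\eps_1=w_t)$ over one period.

\begin{corollary}\label{cor.atoms}
Let $\beta_p\ne0$.
\begin{enumerate}
\item[\rm(a)] If $F$ has an atom of mass $q$, and either $p\ge2$ or the atom is at $0$, then $r^*\le\log q/\log\rho$.
\item[\rm(b)] Suppose that $\eps_1$ is distributed as the difference of two iid variables whose law has an atom, for example two Poisson variables. Then $\E|\bb_n|^2=\infty$ for infinitely many $n$. If $\bA$ has a real eigenvalue, the same holds for $\E|\bb_n|$.
\item[\rm(c)] Suppose that $F$ has finite support, with smallest gap $g$ and diameter $G$, that the $\lambda_j$ are distinct, and that $\rho<g/(g+G)$. Then $\E|\bxi_n|^r\to\E|\bxi|^r$ if and only if
\[
r<\min_{w\ \mathrm{resonant}}\ \frac{\log q(w)}{\log|\lambda_{d(w)+1}|},
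\]
where the minimum of the empty set is $\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $w$ be constant and equal to the atom. With probability $q^k$, the errors $\eps_{1-k},\ldots,\eps_0$ all equal it, and then $\kappa_w\le|\by|=|\bA^k(\bx_{1-k}-\bx^w)|$. This event is independent of $\bx_{1-k}$. So $\E(\kappa_w^{-r})\ge cq^k\|\bA^k\|^{-r}$ for all $k$, and the right side is unbounded when $q>\rho^r$. Apply Theorem \ref{theo.atoms}(a).

(b) Take $w=0$, and let $\bl$ be a left eigenvector of $\bA$, possibly complex. The matrix defining $\kappa_w$ is square, and multiplying it by $\bl^T$ shows that $\kappa_w\le C|\bl^T\bx_1|$. By \eqref{eq.state}, $\bl^T\bx_1$ is distributed as the difference of two iid complex variables. Cover a disc that carries half of their law by $O(\tau^{-2})$ cells of diameter $\tau$. The Cauchy--Schwarz inequality gives $\Prb(|\bl^T\bx_1|\le\tau)\ge c\tau^2$ for $\tau\le1$, so $\E(\kappa_w^{-2})=\infty$. If $\bl$ is real, $O(\tau^{-1})$ cells suffice, and $\E(\kappa_w^{-1})=\infty$.

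(c) Diagonalize $\bA$. The coordinates of $\by$ in the eigenbasis have moduli that are nonzero constant multiples of
\[
V_j=\Big|\sum_{k\ge0}\lambda_j^k(\eps_{-k}-w_{-k})\Big|,\qquad j=1,\ldots,p .
\]
The constants are nonzero because $\bu,\ldots,\bA^{p-1}\bu$ is a basis. In the eigenbasis, the matrix defining $\kappa_w$ is a $p\times(p-d)$ Vandermonde matrix, $d=d(w)$, with its rows multiplied by these coordinates. Any $p-d$ rows of the Vandermonde matrix are independent, while any $p-d-1$ rows have a common null vector. Therefore, whenever the $\lambda_j$ are distinct,
\begin{equation}\label{eq.order}
\kappa_w\asymp\text{the $(d+1)$th smallest of }V_1,\ldots,V_p .
\end{equation}
Let $K=\min\{k\ge0:\eps_{-k}\ne w_{-k}\}$, so that $\Prb(K=k)\asymp q(w)^k$. We have
\[
\Big(g-\frac{G\rho}{1-\rho}\Big)|\lambda_j|^K\le V_j\le\frac{G}{1-\rho}|\lambda_j|^K .
\]
Hence $\kappa_w\asymp|\lambda_{d+1}|^K$, and $\E(\kappa_w^{-r})<\infty$ exactly when $q(w)<|\lambda_{d+1}|^r$. Apply Theorem \ref{theo.atoms}(b).
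\end{proof}

The following example shows that the exponent can be computed without the smallness assumption on $\rho$, and that it can be arbitrarily large.

\begin{example}
Let $p=2$, and let $\bA$ have distinct real eigenvalues with $0<|\lambda_1|\le\lambda_2=\rho$. Suppose that the errors take two values, with probabilities $q>1/2$ and $1-q$. The resonant sequences are the two constant ones. For each of them the terms of the series $V_2$ have one sign, so $V_2\asymp\rho^K$, while $V_1\le C\rho^K$. By \eqref{eq.order}, $\kappa_w\asymp\rho^K$. Thus \emph{the $r$th moment converges if and only if $\rho^r>q$.}

Now let $\beta_1=0$, $0<\beta_2<1$, and $\eps_t=\pm1$ with equal probabilities. The eigenvalues are $\pm\rho$, where $\rho=\sqrt{\beta_2}$. The two alternating sequences are also resonant, and for them the series associated with $-\rho$ has terms of one sign. Again $\kappa_w\asymp\rho^K$, so the $r$th moment converges if and only if $\rho^r>1/2$. In particular, $n\E|\bb_n-\bbeta|^2\to\sigma^2\tr\bG^{-1}$ when $\beta_2>1/2$. When $\beta_2\le1/2$, the mean squared error is infinite for at least one of any three consecutive sample sizes $n\ge4$.
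\end{example}

\subsection{Smooth errors}

We call $F$ \emph{H\"older continuous} if $Q(\tau)\doteq\sup_x\Prb(x\le\eps_1\le x+\tau)=O(\tau^\alpha)$ as $\tau\downarrow0$, for some $\alpha>0$.

\begin{theorem}\label{theo.Holder}
Fix $F$, $p\ge2$ and $r>0$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] For every stable $\bbeta\in\RR^p$, $\E|\bxi_n|^r\to\E|\bxi|^r$.
\item[\rm(b)] For every stable $\bbeta\in\RR^p$, $\E|\bb_n|^r<\infty$ for all large $n$.
\item[\rm(c)] $\E|\eps_1|^r<\infty$ and $F$ is H\"older continuous.
\end{enumerate}
For $p=1$ the same holds, with H\"older continuity replaced by the condition that $\Prb(|\eps_1|\le\tau)=O(\tau^\alpha)$ for some $\alpha>0$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\emph{(c) implies (a).} We use the distance-to-span argument (see Rudelson and Vershynin, 2008). Suppose that a $p\times p$ matrix with iid entries from $F$ has least singular value at most $\tau$. Then one of its rows lies within $\sqrt p\,\tau$ of a hyperplane containing the other rows. A unit normal of that hyperplane has a coordinate of modulus at least $p^{-1/2}$. Conditioning on all entries but the corresponding one, we find that the event has probability at most $pQ(2p\tau)$.

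The vectors $\be_{p+1},\be_{2p+1},\ldots,\be_{Jp^2+1}$ form $J$ independent matrices of this kind. By Lemma \ref{lem.det}(a),
\begin{equation}\label{eq.Q}
\Prb(s_{Jp^2+1}\le\tau)\le\big(pQ(2pC_\beta\tau)\big)^J .
\end{equation}
For $p=1$ the right side can be replaced by $\Prb(|\eps_1|\le C_\beta\tau)^J$. Since $J$ is arbitrary, $r^*=\infty$, and Theorem \ref{theo.UI} applies.

\emph{(b) implies (c).} Take $\bbeta=(0,\ldots,0,\rho^p)^T$ with $0<\rho<1$. Theorem \ref{theo.crit}(b) shows that $\E|\eps_1|^r<\infty$ and $r^*\ge r$. Letting $\rho\to0$ in Corollary \ref{cor.atoms}(a), we see that $F$ is continuous if $p\ge2$, and has no atom at $0$ if $p=1$.

From now on let $\bbeta=\bm0$, so that $Y_t=\eps_t$. Fix $n>p^2$ with $\E|\bb_n|^r<\infty$. By \eqref{eq.Q} and its version for $p=1$, the matrix $\bM_n$ is almost surely nonsingular. So $\E|\bv_n|^r<\infty$, by Lemma \ref{lem.v}(a).

If $p=1$, then $v_n=\eps_{n-1}/\sum_{t=0}^{n-1}\eps_t^2$. By exchangeability, $\E|v_n|^r\ge n^{-r-1}\E(\max_{0\le t<n}|\eps_t|)^{-r}$. Hence $\Prb(|\eps_1|\le\tau)^n=O(\tau^r)$, as required.

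Let $p\ge2$, and suppose that $F$ is not H\"older continuous. Fix $0<\eta<r/(n+p)$ and an integer $L\ge32\sqrt n$. There are arbitrarily small $\tau_0$ and closed intervals $I_0$ of length $\tau_0$ with mass at least $\tau_0^{\eta/2}$. Put $\tau_k=2^{-k}\tau_0$. Given $I_k$, of length at most $\tau_k$, divide it into $L$ equal closed intervals and let $J_k$ be one of largest mass. Let $I_{k+1}$ consist of the points of $I_k$ within $\tau_k/8$ of $J_k$; its length is at most $\tau_{k+1}$.

For small $\tau_0$ we have $\sum_k\tau_k^\eta\le\tau_0^{\eta/2}/2$. If every $I_k\setminus I_{k+1}$ had mass less than $\tau_k^\eta$, the point $\bigcap_kI_k$ would be an atom. So there is a first $k$ for which $I_k\setminus I_{k+1}$ has mass at least $\tau_k^\eta$. For this $k$ and small $\tau_0$, the mass of $J_k$ is at least $\tau_0^{\eta/2}/(2L)\ge\tau_k^\eta$. The event
\[
\eps_{1-p},\ldots,\eps_{n-2}\in J_k,\qquad\eps_{n-1}\in I_k\setminus I_{k+1}
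\]
therefore has probability at least $\tau_k^{\eta(n+p)}$.

On this event, let $\bth=(1,-1,0,\ldots,0)^T/(\eps_{n-1}-\eps_{n-2})$, and let $\bm z=(0,\ldots,0,1)^T\in\RR^n$. The last entry of $\bX\bth$ is $1$, and the others are at most $8/L$ in modulus. As $\bX\bv_n$ is the orthogonal projection of $\bm z$ on the column space of $\bX$,
\[
|\bX\bv_n-\bm z|\le|\bX\bth-\bm z|\le8\sqrt n/L\le1/4 .
\]
Comparing the last two entries gives $(\bx_n-\bx_{n-1})^T\bv_n\ge1/2$. Since $|\bx_n-\bx_{n-1}|\le\sqrt p\,\tau_k$, we get $|\bv_n|\ge1/(2\sqrt p\,\tau_k)$. Thus $\E|\bv_n|^r\ge c\,\tau_k^{\eta(n+p)-r}$ for arbitrarily small $\tau_k$, which is a contradiction.
\end{proof}

We finish with the prediction error. Under a H\"older condition, Ing (2003) obtained expansion \eqref{eq.FPE2} below when the errors have more than eight moments.

\begin{corollary}\label{cor.FPE}
Let $F$ be H\"older continuous and $\bbeta$ stable. If $(\bx',Y')$ is a copy of $(\bx_1,Y_1)$ independent of the data, then, with no moment assumption beyond finite variance,
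\begin{equation}\label{eq.FPE1}
\E(Y'-\bb_n^T\bx')^2=\sigma^2(1+p/n)+o(1/n).
\end{equation}
For prediction within the same realization,
\begin{equation}\label{eq.FPE2}
\E(Y_{n+1}-\bb_n^T\bx_{n+1})^2=\sigma^2(1+p/n)+o(1/n)
\end{equation}
holds if and only if $\E\eps_1^4<\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq.Q}, $r^*=\infty$. The left side of \eqref{eq.FPE1} equals $\sigma^2+n^{-1}\E(\bxi_n^T\bG\bxi_n)$, so Theorem \ref{theo.UI} with $r=2$ gives the claim.

The left side of \eqref{eq.FPE2} equals $\sigma^2+n^{-1}\E(\bx_{n+1}^T\bxi_n)^2$. Suppose that $\E\eps_1^4<\infty$. Then $(\bx_{n+1}^T\bxi_n)^2\le|\bx_{n+1}|^4+|\bxi_n|^4$ is uniformly integrable for large $n$, by stationarity and Theorem \ref{theo.UI}. With $k=\lfloor\sqrt n\rfloor$,
\[
\bxi_n=n^{-1/2}\bG^{-1}\bm T_{n-k}+o_P(1),\qquad\bx_{n+1}=\sum_{j<k}\bA^j\bu\,\eps_{n-j}+o_P(1),
\]
and the two leading terms are independent. Hence $\E(\bx_{n+1}^T\bxi_n)^2\to\tr(\bG\,\sigma^2\bG^{-1})=p\sigma^2$.

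Conversely, let $n$ be large. Given $\mathcal F_{n-1}$, the variable $\bx_{n+1}^T(\bb_n-\bbeta)$ is a polynomial in $\eps_n$ of degree at most two, in which $\eps_n^2$ has coefficient
\[
\bu^T\bv_n=\frac{\bu^T\bM_{n-1}^{-1}\bx_n}{1+\bx_n^T\bM_{n-1}^{-1}\bx_n}.
\]
Given $\mathcal F_{n-2}$, the numerator is an affine function of $\eps_{n-1}$ with positive slope. So the coefficient is almost surely nonzero, and the left side of \eqref{eq.FPE2} is infinite if $\E\eps_1^4=\infty$.
\end{proof}

\section{Discussion}\label{sec:disc}

With a regular fixed design, the tails of the errors decide which moments of the OLS estimator converge. In a stationary autoregression the tails still impose only the obvious restriction $\E|\eps_1|^r<\infty$, but the local regularity of $F$ imposes a second one. For $p\ge2$, H\"older continuity is exactly what removes the second restriction for all stable coefficient vectors at once. Without it, a model of exact order $p$ has a positive critical exponent, and for errors with finite support this exponent is determined by the behaviour of the stationary law near finitely many periodic solutions. By \eqref{eq.split}, when $\E|\eps_1|^r<\infty$ any failure of uniform integrability is confined to events of exponentially small probability. It is therefore unlikely to be seen in simulations, although it makes the expected prediction error in \eqref{eq.FPE1} infinite for infinitely many $n$ whenever $0<r^*<2$.

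Several questions remain. We have decided the boundary case $r=r^*$ for errors with finite support, and for $p=1$ with an atom at zero, but not for general $F$. For an individual model with $\beta_p=0$ and $r^*=0$, Theorem \ref{theo.crit} does not apply. Our results also do not cover models with an intercept, vector autoregressions, unit roots, or orders that grow with $n$. Finally, outside the cases of Corollary \ref{cor.atoms}(c) and the example, evaluating $r^*$ for discrete errors leads to local dimensions of self-affine measures with overlaps, and we expect this to be difficult in general.

\end{document}
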